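\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{On the failure of the finite-variance central limit theorem\\ for the SAGA-LD algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
R\'asonyi proved that the SAGA-LD sampler is strongly mixing and obeys a law of large numbers. We show how far these results can be strengthened. In every dimension $d\geq 2$ we split a Gaussian potential into any prescribed number $N\geq 3$ of smooth, strongly convex summands, with condition number as close to $1$ as desired, so that the following holds for all small step sizes. SAGA-LD is geometrically ergodic, yet its maximal correlation equals $1$ at every lag. The central limit theorem holds for functionals in $L^{2}\log L$ of the invariant law, and the logarithm cannot be replaced by any function of smaller order. For each small step size the same is true of a Baire-generic finite sum with the given convexity and smoothness constants. Without variance reduction, the central limit theorem holds on all these sums for every square-integrable functional.
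\end{abstract}

\noindent\textbf{Keywords.} sampling, variance reduction, SAGA algorithm, central limit theorem, $\rho$-mixing, spectral gap

\section{Introduction}\label{intro}

Suppose that we wish to sample from a density proportional to $\exp(-U)$ on $\mathbb{R}^{d}$, where $F=\nabla U$ is an average $\frac{1}{N}\sum_{i=1}^{N}F_{i}$. Stochastic Gradient Langevin Dynamics (SGLD), introduced in \cite{teh}, discretizes the Langevin equation using one summand at a time:
\begin{equation}\label{sgld}
\tilde{X}_{n+1}=\tilde{X}_{n}-\eta F_{S_{n}}(\tilde{X}_{n})+\sqrt{2\eta}\,\xi_{n+1}.
\end{equation}
Here $\eta>0$ is the step size, $S_{n}$ is a random index and $\xi_{n+1}$ is Gaussian noise. The SAGA-LD algorithm of \cite{dubey}, based on \cite{saga}, reduces the variance of the gradient estimate with the help of a table of past gradients.

Wasserstein error bounds for SAGA-LD are given in \cite{chatterji}. For a kinetic variant, \cite{lu} bounds the mean square error of time averages of test functions with bounded first and second derivatives. The Markov chain formed by the iterate and the table was studied by R\'asonyi \cite{rasonyi}. Under Lipschitz and dissipativity conditions he proved that, for small $\eta$, it converges in total variation, is strongly mixing, and obeys a law of large numbers for measurable functionals of linear growth. The natural next steps would be $\rho$-mixing, which amounts to a spectral gap in $L^{2}$, and a central limit theorem (CLT) for every functional of finite variance. We show that both fail, even for a well-conditioned Gaussian target with strongly convex summands, where SGLD has both properties.

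For reversible chains, both properties follow from geometric ergodicity, see \cite{rr}. For general geometrically ergodic chains, the CLT holds under the $L^{2}\log L$ condition of Doukhan, Massart and Rio \cite{dmr}. Bradley \cite{bradley83} and H\"aggstr\"om \cite{haggstrom} showed that finite variance is not enough, and Kontoyiannis and Meyn \cite{km} deduced that the $L^{2}$ spectral gap may vanish. See also \cite{brz} for recent counterexamples to related questions. In \cite{bradley83,haggstrom} the transition kernel is designed for the purpose. Here it is that of a standard sampler, and only the summands are at our disposal. We know of no earlier example of a geometrically ergodic Langevin algorithm that violates the finite-variance CLT.

Section \ref{results} states the main result, Theorem \ref{main}. Section \ref{construction} shows that large values of one coordinate of SAGA-LD can occur in arbitrarily long clusters. Section \ref{mixing} collects the facts on mixing processes that turn this into the theorem.

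\section{Definitions and results}\label{results}

Let $\xi_{n}$ be standard Gaussian vectors in $\mathbb{R}^{d}$ and let $S_{n}$ be uniform on $\mathcal{N}:=\{1,\ldots,N\}$. These variables are independent of each other and of the initial state. We write $x(j)$ for the $j$th coordinate of $x\in\mathbb{R}^{d}$ and $|x|$ for its Euclidean norm. SAGA-LD is the Markov chain $Z_{n}=(X_{n},G_{n})\in\mathbb{R}^{(N+1)d}$ given by
\begin{align}
X_{n+1}&=X_{n}-\frac{\eta}{N}\sum_{i=1}^{N}G_{n}^{i}-\eta\big(F_{S_{n}}(X_{n})-G_{n}^{S_{n}}\big)+\sqrt{2\eta}\,\xi_{n+1},\label{state}\\
G_{n+1}^{i}&=1_{\{S_{n}\neq i\}}G_{n}^{i}+1_{\{S_{n}=i\}}F_{i}(X_{n}),\quad i\in\mathcal{N}.\label{table}
\end{align}
Any initial law is allowed, including the customary choice $G_{0}^{i}=F_{i}(X_{0})$.

\begin{assumption}\label{standing}
We have $d\geq 2$, $N\geq 3$, and constants $0<m<M$ are fixed.
\end{assumption}

Let $\mathcal{U}$ be the set of tuples $\mathbf{F}=(F_{1},\ldots,F_{N})$ such that each $F_{i}$ is $M$-Lipschitz and is the gradient of an $m$-strongly convex function $U_{i}$. With locally uniform convergence, $\mathcal{U}$ is a completely metrizable space. Its elements satisfy the Lipschitz and dissipativity conditions of \cite{rasonyi}.

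For a stationary process $Y$, let $\rho_{Y}(n)$ be the supremum of the correlations between square-integrable functions of $(Y_{j})_{j\leq 0}$ and of $(Y_{j})_{j\geq n}$. The process is \emph{$\rho$-mixing} if $\rho_{Y}(n)\to 0$. Set $\Sigma_{n}(\phi):=\sum_{j=1}^{n}\phi(Z_{j})$, where functions of $x$ are also regarded as functions of $(x,g)$. If $\mu_{*}$ is the invariant law, we say that $\phi$ \emph{satisfies the CLT} when
$$
n^{-1/2}\Big(\Sigma_{n}(\phi)-n\int\phi\,d\mu_{*}\Big)
$$
converges, for every initial law, to a centred normal law with some variance $\sigma^{2}(\phi)\geq 0$. The same terminology is used for SGLD.

We first record the positive statements. They follow by standard methods and serve as the benchmark for our main result.

\begin{proposition}\label{positive}
Let $\mathbf{F}\in\mathcal{U}$ and $0<\eta\leq m/(16M^{2})$.
\begin{enumerate}
\item[(i)] SAGA-LD is geometrically ergodic, with a unique invariant law $\mu_{*}$. Every $\phi$ with $\int\phi^{2}\log^{+}|\phi|\,d\mu_{*}<\infty$ satisfies the CLT. There is $C$ such that $\sigma^{2}(1_{A})\leq Cq\log(e/q)$ for all Borel sets $A$ with $q=\mu_{*}(A)>0$.
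\item[(ii)] SGLD has a unique invariant law $\tilde{\mu}$, which has sub-Gaussian tails. The stationary chain is exponentially $\rho$-mixing, and every $\phi\in L^{2}(\tilde{\mu})$ satisfies the CLT.
\end{enumerate}
\end{proposition}

Denote by $\upsilon_{*}$ the law of $X_{0}$ under $\mu_{*}$.

\begin{theorem}\label{main}
Let Assumption \ref{standing} hold. There are $0<\eta_{0}\leq m/(16M^{2})$ and a $C^{\infty}$ tuple $\mathbf{F}^{\circ}\in\mathcal{U}$ with Gaussian target such that, for every $0<\eta\leq\eta_{0}$, the following statements hold for $\mathbf{F}^{\circ}$ and for all $\mathbf{F}$ in a dense $G_{\delta}$ subset of $\mathcal{U}$ (which may depend on $\eta$).
\begin{enumerate}
\item[(a)] The stationary chain has $\rho_{Z}(n)=1$ for all $n$. Moreover, $\inf_{n}\rho_{X}(n)>0$.
\item[(b)] There are $c>0$ and $r_{j}\to\infty$ such that the sets $A_{j}=\{|x(2)|>r_{j}\}$ have $q_{j}:=\upsilon_{*}(A_{j})>0$ and
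$$
\sigma^{2}(1_{A_{j}})\geq c\,q_{j}\log(1/q_{j}).
$$
\item[(c)] Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\psi(t)=o(\log t)$ as $t\to\infty$. There is a $C^{\infty}$ function $\phi\geq 0$ of polynomial growth, which is a nondecreasing function of $|x(2)|$ alone, such that
$$
\int\phi^{2}\psi(\phi)\,d\upsilon_{*}<\infty
$$
and, for every initial law and all constants $a_{n}\in\mathbb{R}$, $b_{n}>0$, the sequence $(\Sigma_{n}(\phi)-a_{n})/\sqrt{n}$ is not tight and $(\Sigma_{n}(\phi)-a_{n})/b_{n}$ does not converge in law to $N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}{\rm
Parts (b) and (c) show that both logarithms in Proposition \ref{positive}(i) are sharp. By (a), every power of the transition operator has norm $1$ on the centred functions of $L^{2}(\mu_{*})$. This excludes any uniform decay estimate in that space, including one of hypocoercive type with a constant prefactor. The function $\phi$ in (c) has moments of all orders under the target and under $\tilde{\mu}$. In particular, it satisfies the CLT for SGLD with the same summands and step size.}
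\end{remark}

\begin{remark}{\rm
Our $\eta_{0}$ depends on $N$ and is not explicit. The effect comes from the far tails, and we make no claim that it is visible in runs of practical length. The tuple $\mathbf{F}^{\circ}$, given in \eqref{example}, has two non-quadratic summands whose non-quadratic parts cancel. We do not know whether SAGA-LD is $\rho$-mixing when all summands are quadratic. The cases $d=1$ and $N=2$ are also left open.}
\end{remark}

\section{Cluster construction}\label{construction}

Assumption \ref{standing} is in force from now on, and $\eta\leq m/(16M^{2})$. Put $\mathcal{H}_{n}:=\sigma(Z_{0};\ \xi_{j},\,j\leq n;\ S_{j},\,j<n)$. The symbols $P_{z},E_{z}$ refer to the chain started at $z$. Otherwise the chain is taken to be stationary, once Lemma \ref{geometric} is available.

For $s>0$, the process $(\sqrt{s}X_{n},G_{n}/\sqrt{s})$ is SAGA-LD with step size $s\eta$ and summands $F_{i}(\cdot/\sqrt{s})/\sqrt{s}$. This divides $m$ and $M$ by $s$ and does not affect our statements. Hence we assume that $m<1<M$.

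\subsection{Moment estimates}

As in the analysis of SAGA in \cite{saga}, we use a Lyapunov function that includes the table.

\begin{lemma}\label{drift}
Let $\pi$ be an orthogonal projection of $\mathbb{R}^{d}$. Suppose that, for some $c_{1},\hat{M}\geq 0$ and all $x$, $i$,
$$
\langle\pi F(x),\pi x\rangle\geq\frac{m}{2}|\pi x|^{2}-c_{1},\qquad|\pi F_{i}(x)|\leq\hat{M}+M|\pi x|.
$$
Then $V_{\pi}(x,g):=|\pi x|^{2}+4\eta^{2}\sum_{i}|\pi g^{i}|^{2}$ satisfies $E_{z}[V_{\pi}(Z_{1})]\leq\gamma V_{\pi}(z)+B$, where
$$
\gamma:=1-\min\{m\eta/2,\,1/(2N)\},\qquad B:=2\eta(c_{1}+d)+56\eta^{2}\hat{M}^{2}.
$$
\end{lemma}
\begin{proof}
Put $\Delta:=(\hat{M}+M|\pi x|)^{2}$ and $J:=\sum_{i}|\pi g^{i}|^{2}$. The mean of $X_{1}$ is $x-\eta F(x)$. Bounding the variance of $\pi(F_{S_{0}}(x)-g^{S_{0}})$ by its second moment, we get
\begin{align*}
E_{z}|\pi X_{1}|^{2}&\leq(1-m\eta)|\pi x|^{2}+2\eta c_{1}+\eta^{2}\Delta+2\eta^{2}(\Delta+J/N)+2\eta d,\\
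E_{z}\sum_{i}|\pi G_{1}^{i}|^{2}&\leq(1-1/N)J+\Delta.
\end{align*}
Add $4\eta^{2}$ times the second inequality to the first. Then use $7\Delta\leq 8M^{2}|\pi x|^{2}+56\hat{M}^{2}$ and $8M^{2}\eta^{2}\leq m\eta/2$.
\end{proof}

For $\mathbf{F}\in\mathcal{U}$ the lemma applies to the identity, with $c_{1}=|F(0)|^{2}/(2m)$ and $\hat{M}=\max_{i}|F_{i}(0)|$. Write $V$ for the resulting function, and put $C_{0}:=2B/(1-\gamma)$ and $\gamma_{1}:=(1+\gamma)/2$. Note that $\gamma_{1}$ does not depend on $\mathbf{F}$.

\begin{lemma}\label{geometric}
For $\mathbf{F}\in\mathcal{U}$ there is a unique invariant law $\mu_{*}$, and $\int V\,d\mu_{*}\leq C_{0}/2$. For some $C,c>0$, the total variation distance satisfies
\begin{equation}\label{tv}
d_{TV}\big(P_{z}(Z_{n}\in\cdot),\mu_{*}\big)\leq C(1+V(z))e^{-cn}.
\end{equation}
For the stationary chain,
\begin{equation}\label{return}
P\big(V(Z_{j})>C_{0}\mbox{ for all }0\leq j\leq n\big)\leq\gamma_{1}^{n}.
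\end{equation}
\end{lemma}
\begin{proof}
We use the event $\{S_{1}=1,\ldots,S_{N}=N\}$ on which the coupling of \cite{rasonyi} is based. On it, $Z_{N+1}=(X_{N+1},F_{1}(X_{1}),\ldots,F_{N}(X_{N}))$. Given the indices, the density of $(X_{1},\ldots,X_{N+1})$ is bounded away from zero on the product of unit balls, uniformly for $Z_{0}$ in a compact set. So the $(N+1)$-step kernel dominates a positive multiple of a fixed probability on each sublevel set of $V$.

By Lemma \ref{drift}, this kernel also satisfies a geometric drift inequality. Harris' theorem \cite{hm} states that these two properties imply the existence of a unique invariant law and the bound \eqref{tv} for that kernel. By uniqueness the law is invariant for the one-step kernel, and \eqref{tv} extends to all $n$ by monotonicity. The moment bound follows by letting $n\to\infty$ in $E_{z}[V(Z_{n})]\leq\gamma^{n}V(z)+C_{0}/2$.

Finally, $\gamma V+B\leq\gamma_{1}V$ on $\{V>C_{0}\}$. Hence the expectation of $V(Z_{n})$ on the event in \eqref{return} is at most $\gamma_{1}^{n}C_{0}/2$, which gives \eqref{return}.
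\end{proof}

\subsection{Representation by random matrices}

We next study the noiseless recursion with $d=1$, $F_{i}(x)=x$ and step size $\varepsilon\in(0,1]$. Write $v=(x,y)\in\mathbb{R}\times\mathbb{R}^{N}$ and $\bar{y}:=\frac{1}{N}\sum_{i}y^{i}$. Let $\|\cdot\|$ denote the maximum norm and its operator norm, and let $\mathbf{1}$ be the vector of ones. Drawing the index $s$ applies the linear map $T_{s}=T_{s}^{\varepsilon}:(x,y)\mapsto(x',y')$, where
$$
x'=(1-\varepsilon)x+\varepsilon(y^{s}-\bar{y}),\qquad y'^{s}=x,\qquad y'^{i}=y^{i}\ \ (i\neq s).
$$
Clearly,
\begin{equation}\label{step}
\|T_{s}\|\leq 1+\varepsilon,\qquad|x'-x|\leq 3\varepsilon\|v\|.
\end{equation}
Each $T_{s}$ is invertible, since $y^{s}$ enters $x'$ with coefficient $\varepsilon(1-1/N)\neq 0$. For a word $w=(s_{0},\ldots,s_{n-1})$ put $T_{w}:=T_{s_{n-1}}\cdots T_{s_{0}}$, and let $\Pi_{n}:=T_{S_{n-1}}\cdots T_{S_{0}}$.

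We call $v\neq 0$ a \emph{record} if $|x|=\|v\|$. A step that increases the norm ends in a record, because the table only receives old values of $x$.

\begin{proposition}\label{threshold}
There is $\theta_{*}\in(0,\infty)$, depending only on $N$, with the following properties.
\begin{enumerate}
\item[(i)] If $0<\theta<\theta_{*}$ then, for every small $\varepsilon$, $E\|\Pi_{n}\|^{\theta/\varepsilon}\to 0$ exponentially fast as $n\to\infty$.
\item[(ii)] If $\theta>\theta_{*}$ then there is $\lambda>1$ such that, for every small $\varepsilon$, some $n$ satisfies
$$
P\big(\|\Pi_{n}v\|\geq 2\lambda\|v\|\big)\geq 2\lambda^{-\theta/\varepsilon}\quad\mbox{for all records }v.
$$
\end{enumerate}
\end{proposition}

The link between critical moments of matrix products and power-law tails goes back to Kesten \cite{kesten}; see \cite{gsz} for its use in stochastic gradient descent. What we need here is that (i) and (ii) involve the \emph{same} constant. Then a slightly larger curvature already produces a strictly heavier tail.

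To prove the proposition we group words according to the sets of indices that they use in short blocks. Let $t$ and $1/h$ be positive integers. A \emph{schedule} of duration $t$ and mesh $h$ is a sequence $\mathbf{A}=(A_{1},\ldots,A_{t/h})$ of nonempty subsets of $\mathcal{N}$. Put $\nu:=\lfloor h/\varepsilon\rfloor$. A word of length $\nu t/h$ \emph{follows} $\mathbf{A}$ if, for each $j$, the set of letters in its $j$th block of length $\nu$ is exactly $A_{j}$. A random block has letter set $A$ with probability $(1-o(1))(|A|/N)^{\nu}$ as $\varepsilon\to 0$. Therefore
\begin{equation}\label{cost}
\lim_{\varepsilon\to 0}\varepsilon\log P(\mbox{the indices follow }\mathbf{A})=-I(\mathbf{A}),\qquad I(\mathbf{A}):=h\sum_{j}\log\frac{N}{|A_{j}|}.
\end{equation}
Define $\Phi_{A}(x,y):=(x-h\bar{y},y')$, where $y'^{i}=x$ for $i\in A$ and $y'^{i}=y^{i}$ otherwise. Let $\Phi_{\mathbf{A}}:=\Phi_{A_{t/h}}\cdots\Phi_{A_{1}}$. This matrix does not depend on $\varepsilon$.

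\begin{lemma}\label{approx}
There is $C(t)$, depending only on $t$ and $N$, such that $\|T_{w}-\Phi_{\mathbf{A}}\|\leq C(t)h$ whenever $\varepsilon\leq h^{2}$ and $w$ follows a schedule $\mathbf{A}$ of duration $t$ and mesh $h$.
\end{lemma}
\begin{proof}
Let $(x_{k},y_{k})$ be the orbit of a unit vector under $w$. Implied constants depend only on $t$ and $N$. The word has length at most $t/\varepsilon$. By \eqref{step}, the orbit is bounded by $e^{t}$ and $(x_{k})$ has total variation at most $3te^{t}$. After its initial value, $y_{k}^{i}$ runs through a subsequence of $(x_{k})$. So $(y_{k}^{i})$, and hence $(\bar{y}_{k})$, has total variation at most $2+3te^{t}$.

Sum the identity
$$
x_{k+1}-x_{k}=-\varepsilon\bar{y}_{k}-\varepsilon N(\bar{y}_{k+1}-\bar{y}_{k})
$$
over $k<j\nu$. The last terms telescope to $O(\varepsilon)$. By the variation bound, replacing each $\bar{y}_{k}$ by its value at the start of the block costs $O(h)$ in total. Replacing $\varepsilon\nu$ by $h$ costs $O(\varepsilon/h)=O(h)$. Thus
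$$
x_{j\nu}=x_{0}-h\sum_{l<j}\bar{y}_{l\nu}+O(h).
$$
Also, $y_{j\nu}^{i}=x_{(l-1)\nu}+O(h)$ if $l\leq j$ is the last index with $i\in A_{l}$, and $y_{j\nu}^{i}=y_{0}^{i}$ if there is no such index.

The orbit $(\hat{x}_{j},\hat{y}_{j})$ of the same vector under $\Phi_{A_{1}},\Phi_{A_{2}},\ldots$ satisfies these relations without error terms. Hence $D_{j}:=\max_{l\leq j}|x_{l\nu}-\hat{x}_{l}|$ obeys $D_{j}\leq O(h)+h\sum_{l<j}D_{l}$. Gronwall's inequality gives $D_{j}=O(h)$, and the same bound follows for the table.
\end{proof}

Constant schedules are explicit. After the first application of $\Phi_{A}$ one has $\hat{x}_{j+1}=\hat{x}_{j}-\frac{h}{N}(|A|\hat{x}_{j-1}+\sum_{i\notin A}y^{i})$, an Euler scheme with a delay of one step. So $\Phi_{A}^{t/h}$ converges, as $h\to 0$, to the linear map $\Psi_{A}(t)$ that runs
\begin{equation}\label{ode}
\dot{x}=-\frac{1}{N}\Big(|A|x+\sum_{i\notin A}y^{i}\Big)
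\end{equation}
for time $t$ and then sets $y^{i}$, $i\in A$, equal to the final value of $x$. In particular, $\Psi_{\mathcal{N}}(1)(x,y)=e^{-1}x\mathbf{1}$.

\begin{claim}\label{swing}
There is $C_{N}$ such that, for every small $\varepsilon$, some word
$$
w=(1,2,\ldots,N,N,\ldots,N)
$$
of length at most $C_{N}/\varepsilon$ has this property: for each record $v=(x,y)$, the first entry of $T_{w}v$ has the sign of $-x$ and modulus at least $1.6|x|$.
\end{claim}
\begin{proof}
By \eqref{step}, the first $N$ letters take $v$ to $x\mathbf{1}+O(\varepsilon|x|)$. By \eqref{ode}, the first entry of $\Psi_{\{N\}}(t)\mathbf{1}$ is $Ne^{-t/N}-(N-1)$. As $N\geq 3$, this is at most $-1.75$ for a fixed integer $t\geq N\log(4N)$. Apply Lemma \ref{approx} to the constant schedule $\{N\}$ with duration $t$ and a small fixed mesh.
\end{proof}

\begin{proof}[Proof of Proposition \ref{threshold}]
Put $\Gamma_{n}(\theta):=\varepsilon\log E\|\Pi_{n}\|^{\theta/\varepsilon}$. This is convex in $\theta$, vanishes at $\theta=0$, and is subadditive in $n$. Call $\theta>0$ \emph{stable} if, for every small $\varepsilon$, there is $n$ with $\Gamma_{n}(\theta)<0$. Let $\theta_{*}$ be the supremum of the stable numbers. By convexity every $\theta\in(0,\theta_{*})$ is stable, and subadditivity gives (i).

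\emph{Positivity of $\theta_{*}$.} Since $\|\Psi_{\mathcal{N}}(1)\|=e^{-1}$, we can fix $h$ such that, for small $\varepsilon$, $\|T_{w}\|\leq 1/2$ for all words following the constant schedule $\mathcal{N}$ of duration $1$. Their length is $n_{1}=\nu/h\leq 1/\varepsilon$. With $\theta_{0}:=h/(4N)$, the probability of not following this schedule is at most $(N/h)(1-1/N)^{\nu}\leq e^{-2\theta_{0}/\varepsilon}$ for small $\varepsilon$. As $\|\Pi_{n_{1}}\|\leq e$ always holds,
$$
E\|\Pi_{n_{1}}\|^{\theta_{0}/\varepsilon}\leq 2^{-\theta_{0}/\varepsilon}+e^{-\theta_{0}/\varepsilon}\leq e^{-\theta_{0}/(2\varepsilon)}
$$
for small $\varepsilon$. So $\theta_{0}$ is stable. Cutting a word into pieces of length $n_{1}$ and a remainder, we also get
\begin{equation}\label{thetazero}
\Gamma_{n}(\theta_{0})\leq\theta_{0}(3-n\varepsilon)/2\quad\mbox{for all }n.
\end{equation}

\emph{Finiteness of $\theta_{*}$.} Apply the word of Claim \ref{swing} to a record, and stop as soon as the norm has grown by the factor $1.5$. The result is again a record. Repeating this $j$ times produces a word of length $n\leq jC_{N}/\varepsilon$ whose matrix has norm at least $1.5^{j}$. For this $n$ we have $\Gamma_{n}(\theta)\geq j(\theta\log 1.5-C_{N}\log N)$. If $\theta\log 1.5>C_{N}\log N$, then $\Gamma_{n}(\theta)$ is unbounded above, so $\theta$ is not stable.

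\emph{Proof of (ii).} Choose $\theta'\in(\theta_{*},\theta)$. Along some sequence $\varepsilon\to 0$ we have $\Gamma_{n}(\theta')\geq 0$ for all $n$. By convexity and \eqref{thetazero}, along this sequence
\begin{equation}\label{growth}
\Gamma_{n}(\theta)\geq c'(n\varepsilon-3)\quad\mbox{for all }n,\qquad c':=\frac{\theta_{0}(\theta-\theta')}{2(\theta'-\theta_{0})}>0.
\end{equation}
We will extract from \eqref{growth} one schedule that works for all small $\varepsilon$.

Let $\mathbf{B}_{i}$, $0\leq i\leq N$, be the schedule that uses $\mathcal{N}$ for one unit of time and then $\mathcal{N}\setminus\{i\}$ for one unit. Thus $\mathbf{B}_{0}$ uses $\mathcal{N}$ throughout, and $I(\mathbf{B}_{i})\leq\log 2$. By \eqref{ode}, $\Phi_{\mathbf{B}_{i}}(x,y)\to x\mathbf{b}_{i}$ as $h\to 0$, where
$$
\mathbf{b}_{0}=e^{-2}\mathbf{1},\qquad\mathbf{b}_{i}=e^{-1}\big(\beta\mathbf{1}+(1-\beta)\mathbf{e}_{i}\big),\quad i\in\mathcal{N}.
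$$
Here $\beta<1$, and $\mathbf{e}_{i}$ is the unit vector of the $i$th table entry. These vectors form a basis. So there is $c_{N}>0$ such that $\max_{i}\|\Phi\mathbf{b}_{i}\|\geq 8c_{N}\|\Phi\|$ for every matrix $\Phi$.

Take a large integer $t$. Then choose $h$ so small that $C(t)h\leq 1$, $C(t+2)h\leq 1$ and $\|\Phi_{\mathbf{B}_{i}}v-x\mathbf{b}_{i}\|\leq 4c_{N}\|v\|$ for all $i$ and $v=(x,y)$. For $n=\nu t/h$, Lemma \ref{approx} gives
$$
E\|\Pi_{n}\|^{\theta/\varepsilon}\leq\sum_{\mathbf{A}}P(\mbox{the indices follow }\mathbf{A})\,(1+\|\Phi_{\mathbf{A}}\|)^{\theta/\varepsilon}.
$$
The number of terms does not depend on $\varepsilon$, and $n\varepsilon\to t$. By \eqref{cost} and \eqref{growth}, some schedule $\mathbf{A}$ satisfies
$$
\theta\log(1+\|\Phi_{\mathbf{A}}\|)\geq I(\mathbf{A})+c'(t-3).
$$
Put $\lambda:=c_{N}\|\Phi_{\mathbf{A}}\|$. If $t$ was large enough in terms of $\theta,c',c_{N}$, then $\lambda>1$ and $\theta\log\lambda>I(\mathbf{A})+\log 2$.

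Choose $i$ with $\|\Phi_{\mathbf{A}}\mathbf{b}_{i}\|\geq 8\lambda$. Let $\varepsilon\leq h^{2}$ be arbitrary. If $w$ follows $\mathbf{B}_{i}$ and then $\mathbf{A}$, every record $v$ satisfies
$$
\|T_{w}v\|\geq\|\Phi_{\mathbf{A}}\Phi_{\mathbf{B}_{i}}v\|-\|v\|\geq(4\lambda-1)\|v\|\geq 2\lambda\|v\|.
$$
By \eqref{cost}, such words have total probability at least $2\lambda^{-\theta/\varepsilon}$ for all small $\varepsilon$.
\end{proof}

\subsection{The example}

Fix $a\in(1,M)$. Let $\vartheta:\mathbb{R}\to[0,1]$ be smooth, even and nondecreasing on $[0,\infty)$, with $\vartheta=0$ on $[0,1.2]$ and $\vartheta=1$ on $[1.5,\infty)$. Let $\chi$ be smooth and compactly supported, with $\chi(s)=s$ on $[-1,1]$. With $R_{k}:=e^{k!}$, define
\begin{align*}
U(x)&:=\frac{1}{2}\big(a\,x(1)^{2}+x(2)^{2}+\ldots+x(d)^{2}\big),\\
W(x)&:=c_{W}\sum_{k\geq 1}2^{-k}R_{k}^{2}\,\vartheta\big(x(1)/R_{k}\big)\,\chi\big(x(2)/R_{k}\big),
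\end{align*}
and
\begin{equation}\label{example}
U_{1}^{\circ}:=U+W,\qquad U_{2}^{\circ}:=U-W,\qquad U_{i}^{\circ}:=U\ \ (i\geq 3),\qquad F_{i}^{\circ}:=\nabla U_{i}^{\circ}.
\end{equation}
The series is locally finite and the Hessian of $W$ is uniformly $O(c_{W})$. We fix $c_{W}>0$ so small that the eigenvalues of all $\nabla^{2}U_{i}^{\circ}$ lie in a compact subinterval of $(m,M)$. Then $\mathbf{F}^{\circ}\in\mathcal{U}$, and its target is the Gaussian density proportional to $\exp(-U)$.

The mechanism is as follows. The first coordinate has the larger curvature, so by Proposition \ref{threshold} it has the heavier tail. When it passes $1.5R_{k}$, the term $W$ can push the second coordinate up to order $2^{-k}R_{k}$. For a small $\delta>0$, this is by far the most likely way for the second coordinate to exceed even the lower level $R_{k}^{1-2\delta}$. The descent to that level takes a time of order $\log R_{k}$, so the exceedances come in long clusters.

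\begin{proposition}\label{heart}
There is $\eta_{0}>0$ such that, for each $0<\eta\leq\eta_{0}$, some $K=K(\eta)$ has the following property. If $\mathbf{F}\in\mathcal{U}$ equals $\mathbf{F}^{\circ}$ outside a compact set then, for infinitely many integers $\ell$, the stationary chain satisfies
\begin{equation}\label{cluster}
q_{\ell}:=P\big(|X_{0}(2)|>2e^{\ell}\big)>e^{-K\ell},\qquad P\Big(\max_{1\leq n\leq\ell}|X_{n}(2)|\geq e^{\ell}\Big)<Kq_{\ell}.
\end{equation}
\end{proposition}
\begin{proof}
Since $a>1$, we can choose $0<\theta_{2}<\theta_{*}<\theta_{1}$ and $\delta\in(0,1/4)$ with $\theta_{1}/a<(1-2\delta)\theta_{2}$. Then
\begin{equation}\label{gap}
\kappa<(1-2\delta)p,\quad\mbox{where }\kappa:=\frac{\theta_{1}}{a\eta},\quad p:=\frac{\theta_{2}}{\eta}.
\end{equation}
Take $\eta_{0}\leq m/(16M^{2})$ so small that, for $\eta\leq\eta_{0}$, we have $p\geq 1$, Proposition \ref{threshold}(i) applies to $\theta_{2}$ with $\varepsilon=\eta$, and Proposition \ref{threshold}(ii) for $\theta_{1}$ and Claim \ref{swing} apply with $\varepsilon=a\eta$. Note that $a\eta<1/16$. We will decrease $\eta_{0}$ once more in Claim \ref{sojourn}, independently of $\mathbf{F}$.

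Fix $\eta$ and $\mathbf{F}$, and put
$$
R:=R_{k},\qquad\ell:=\lfloor(1-2\delta)\log R\rfloor,\qquad r:=e^{\ell}.
$$
Unless stated otherwise, asymptotic notation refers to $k\to\infty$ with $\eta$ and $\mathbf{F}$ fixed. Note that $R_{k-1}$, $2^{k}$ and $\ell$ are all $R^{o(1)}$.

Each $F_{i}$ is a bi-Lipschitz bijection, so we may define $Y_{n}^{i}:=F_{i}^{-1}(G_{n}^{i})$. Then $Y_{n+1}^{S_{n}}=X_{n}$. We follow the first two coordinates through the vectors
$$
u_{n}:=\big(X_{n}(1),Y_{n}^{1}(1),\ldots,Y_{n}^{N}(1)\big),\qquad v_{n}:=\big(X_{n}(2),G_{n}^{1}(2),\ldots,G_{n}^{N}(2)\big).
$$
As before, a step that increases $\|u_{n}\|$ ends in a record. From \eqref{example},
$$
|\partial_{1}U_{i}(x)-a\,x(1)|\leq C+C\sum_{j:\,R_{j}\leq|x(1)|}2^{-j}R_{j},
$$
and the right-hand side is $o(|x(1)|)$ as $|x(1)|\to\infty$. This has two consequences. First, Lemma \ref{drift} applies to the projection on the first coordinate; we denote the function and the additive constant by $V_{1}$ and $B_{1}$. Second,
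\begin{equation}\label{first}
\|u_{n+1}-T_{S_{n}}^{a\eta}u_{n}\|\leq\omega(\|u_{n}\|)+|\xi_{n+1}|
\end{equation}
for a nondecreasing function $\omega$ with $\omega(s)=o(s)$ as $s\to\infty$. So if $\|u_{0}\|=s$ and the noise vectors are bounded by $\sqrt{s}$, then over any fixed number of steps $u_{n}$ stays within $o(s)$ of the linear orbit, uniformly in the initial state.

Call the time $n$ a \emph{kick} if $S_{n}\in\{1,2\}$ and $|X_{n}(1)|>1.2R$. At all other times the terms of $W$ with index at least $k$ do not contribute to $F_{S_{n}}(X_{n})$. Hence, if $n$ is not a kick,
\begin{equation}\label{second}
|G_{n+1}^{S_{n}}(2)-X_{n}(2)|\leq R^{o(1)},\qquad\|v_{n+1}-T_{S_{n}}^{\eta}v_{n}\|\leq R^{o(1)}+|\xi_{n+1}|,
\end{equation}
where the bounds $R^{o(1)}$ are deterministic.

\begin{claim}\label{tail}
$P(|X_{0}(1)|\geq R)\geq R^{-\kappa-o(1)}$.
\end{claim}
\begin{proof}
By Proposition \ref{threshold}(ii), \eqref{first} and the independence of indices and noise, there are $\lambda>1$, $n_{2}$ and $s_{0}\geq 1$ with the following property. From any state where $u_{0}$ is a record of norm $s\geq s_{0}$, we have $\|u_{n_{2}}\|\geq\lambda s$ with probability at least $\lambda^{-\kappa}$. In that case $u$ visits a record of norm at least $\lambda s$ within $n_{2}$ steps.

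Records of norm at least $s_{0}$ have positive stationary probability: given $\mathcal{H}_{n}$ and $S_{n}$, the table $G_{n+1}$ is determined and $X_{n+1}$ is a nondegenerate Gaussian. Apply the strong Markov property $J:=\lceil\log R/\log\lambda\rceil$ times. This gives $P(\max_{n\leq n_{2}J}|X_{n}(1)|\geq R)\geq c\lambda^{-\kappa J}$ with $c>0$ independent of $k$. A union bound and stationarity finish the proof.
\end{proof}

Let $\mathcal{E}$ be the set of states in which $u$ is a record, $R\leq\|u\|\leq 1.1R$ and $\|v\|<r$. Put
\begin{align*}
Q&:=P(Z_{n}\in\mathcal{E}\mbox{ for some }1\leq n\leq\ell),\\
Q'&:=P(|X_{n}(1)|\geq R\mbox{ or }|X_{n}(2)|\geq r\mbox{ for some }1\leq n\leq\ell).
\end{align*}
Fix an integer $L$ with $\gamma_{1}^{L}\leq e^{-p}$. It does not depend on $\mathbf{F}$.

\begin{claim}\label{entrance}
For large $k$, $Q'\leq 2(L+1)Q$.
\end{claim}
\begin{proof}
We work in the time window $1\leq n\leq(L+1)\ell$, and shift the event defining $Q'$ to its last $\ell$ times. Let $\tau_{0}$ be the first $n\geq 1$ with $V(Z_{n})\leq C_{0}$. Then $\|u_{\tau_{0}}\|$ and $\|v_{\tau_{0}}\|$ are $O(1)$. By \eqref{return}, $\tau_{0}\leq L\ell$ outside an event of probability at most $2r^{-p}$.

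Let $\tau_{1}$ be the first $n\geq\tau_{0}$ with $|X_{n}(1)|\geq R$. There are no kicks in $[\tau_{0},\tau_{1})$. For $\tau_{0}\leq n\leq\tau_{1}$, \eqref{second} therefore gives
$$
\|v_{n}\|\leq\|T_{S_{n-1}}^{\eta}\cdots T_{S_{\tau_{0}}}^{\eta}\|\,\|v_{\tau_{0}}\|+\sum_{j=\tau_{0}+1}^{n}\|T_{S_{n-1}}^{\eta}\cdots T_{S_{j}}^{\eta}\|\big(R^{o(1)}+|\xi_{j}|\big).
$$
Condition on $\mathcal{H}_{\tau_{0}}$. By Proposition \ref{threshold}(i), independence and Minkowski's inequality, the right-hand side has $L^{p}$ norm at most $R^{o(1)}$, uniformly in $n\geq\tau_{0}$.

Now use Markov's inequality, a Gaussian tail bound and a union bound over the window. Outside an event of probability at most $r^{-p+o(1)}$, we have $\tau_{0}\leq L\ell$, all $|\xi_{n}|$ in the window are at most $\sqrt{R}$, and $\|v_{n}\|<r$ at all times of the window that lie in $[\tau_{0},\tau_{1}]$.

If, in addition, the shifted event occurs, then $\tau_{1}$ must lie in the window. Since $\|u_{\tau_{1}-1}\|<R$, the vector $u_{\tau_{1}}$ is a record. By \eqref{step} and \eqref{first}, its norm is at most $(1+a\eta)R+o(R)\leq 1.1R$. Hence $Z_{\tau_{1}}\in\mathcal{E}$. By stationarity,
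$$
Q'\leq(L+1)Q+r^{-p+o(1)}.
$$
By Claim \ref{tail} and \eqref{gap}, the last term is $o(Q')$.
\end{proof}

\begin{claim}\label{sojourn}
There is $c_{*}>0$, independent of $\mathbf{F}$, such that for large $k$ and all $z\in\mathcal{E}$,
$$
E_{z}\big[\#\{1\leq n\leq\ell:\ |X_{n}(2)|>2r\}\big]\geq c_{*}\ell.
$$
\end{claim}
\begin{proof}
We force a kick and then bring the first coordinate back to zero, so that later kicks cannot undo its effect.

Let $w$ be the word of Claim \ref{swing} for $\varepsilon=a\eta$, and let $n_{0}$ be twice its length. Let $\tau$ be the first time with $|X_{\tau}(1)|\geq 1.5R$. Then $u_{\tau}$ is a record. Let $\tau'$ be the first later time with $X_{\tau'}(1)X_{\tau}(1)\leq 0$. Define $H\in\mathcal{H}_{\tau'}$ as the event that both $(S_{0},\ldots,S_{\tau-1})$ and $(S_{\tau},\ldots,S_{\tau'-1})$ are initial segments of $w$, and that $|\xi_{n}|\leq\ell$ for $1\leq n\leq\tau'$.

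Condition on noise vectors $\xi_{1},\ldots,\xi_{n_{0}}$ of norm at most $\ell$. By Claim \ref{swing} and \eqref{first}, if we run $w$ from time $0$ and restart it at $\tau$, each of the two stopping times occurs by the end of the corresponding run. So $H$ prescribes at most $n_{0}$ indices, and
$$
P_{z}(H)\geq(1-o(1))N^{-n_{0}}.
$$

On $H$, for large $k$, \eqref{step} and \eqref{first} show that up to time $\tau'$ we have $\|u_{n}\|\leq CR$ and the steps of $X_{n}(1)$ are at most $C\eta R$. Here $C$ depends only on $N$ and $a$. In particular $|X_{\tau'}(1)|\leq C\eta R$ and $|G_{\tau'}^{i}(1)|\leq 2MCR$. After decreasing $\eta_{0}$ in terms of $N,a,M$, we therefore have on $H$
$$
|X_{1}(1)|\leq 1.2R,\qquad|X_{\tau}(1)|\leq 1.6R,\qquad\tau'\geq\tau+2,\qquad V_{1}(Z_{\tau'})\leq R^{2}/4.
$$
Only the first two letters of $w$ belong to $\{1,2\}$. So the only possible kicks before $\tau'$ are $\tau$ and $\tau+1$, and \eqref{second} gives $\|v_{\tau}\|=O(r)$. Since $S_{\tau}=1$ and $S_{\tau+1}=2$, the definition of $W$ yields
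\begin{equation}\label{kick}
G_{\tau+2}^{1}(2)=\partial_{2}U_{1}(X_{\tau})=c_{W}2^{-k}R+O(r)=R^{1-o(1)}.
\end{equation}

By Lemma \ref{drift}, $V_{1}(Z_{\tau'+j})+B_{1}(\ell-j)$, $0\leq j\leq\ell$, is a nonnegative supermartingale. On $H$ it reaches $R^{2}$ with conditional probability at most $1/4+o(1)$. Let $H'\subset H$ be the event that, in addition, $|X_{n}(1)|<R$ for $\tau'\leq n\leq\ell$ and $|\xi_{n}|\leq\ell$ for $1\leq n\leq\ell$. Then $P_{z}(H')\geq N^{-n_{0}}/2$ for large $k$.

Let $\Lambda\geq 1$ bound the norms of the inverses of the $T_{s}^{\eta}$, and put $c_{0}:=\delta/(2\log(2\Lambda))<1$. On $H'$ there are no kicks in $[\tau+2,\ell]$, so $\|v_{n+1}\|\geq\|v_{n}\|/\Lambda-R^{o(1)}$ for $\tau+2\leq n<\ell$. The right-hand side is at least $\|v_{n}\|/(2\Lambda)$ as long as $\|v_{n}\|\geq R^{1-\delta}$. Since $(2\Lambda)^{c_{0}\ell}\leq R^{\delta/2}$, induction from \eqref{kick} gives
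\begin{equation}\label{stay}
\|v_{n}\|\geq R^{1-\delta}\quad\mbox{for }n_{0}\leq n\leq c_{0}\ell.
\end{equation}

It remains to pass from $v_{n}$ to $X_{n}(2)$. Cut $[n_{0},c_{0}\ell]$ into disjoint blocks of $N+1$ consecutive times. Call a block \emph{complete} if its first $N$ indices are distinct. On $H'$, every complete block contains a time with $|X_{n}(2)|>2r$. Otherwise \eqref{second} would give $\|v_{n}\|\leq 2r+R^{o(1)}<R^{1-\delta}$ at the last time of the block, contradicting \eqref{stay}.

The blocks are complete independently, each with probability $N!/N^{N}$. So with probability $1-o(1)$ at least $c_{0}\ell N!/(2(N+1)N^{N})$ of them are complete. Intersecting this event with $H'$ proves the claim.
\end{proof}

We now complete the proof of Proposition \ref{heart}. Count the times $1\leq n\leq 2\ell$ with $|X_{n}(2)|>2r$. The strong Markov property at the first visit to $\mathcal{E}$ and Claim \ref{sojourn} give $2\ell q_{\ell}\geq c_{*}\ell Q$. By Claim \ref{entrance},
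$$
Q'\leq\frac{4(L+1)}{c_{*}}\,q_{\ell}.
$$
Together with Claim \ref{tail} and \eqref{gap}, this also shows that $q_{\ell}\geq R^{-\kappa-o(1)}>e^{-p\ell}$ for large $k$. So \eqref{cluster} holds for all large $k$ with any $K>\max\{p,4(L+1)/c_{*}\}$.
\end{proof}

\subsection{Final steps}

\begin{claim}\label{dense}
The tuples that equal $\mathbf{F}^{\circ}$ outside a compact set are dense in $\mathcal{U}$.
\end{claim}
\begin{proof}
By mollifying and taking convex combinations with $|x|^{2}/2$, it suffices to approximate smooth $U_{i}$ whose Hessians have eigenvalues in a compact subinterval of $(m,M)$. For $s\geq 1$ put
$$
\zeta_{s}(x):=\vartheta\big(s^{-1}\log(1+|x|^{2})\big),\qquad U_{i}^{s}:=(1-\zeta_{s})U_{i}+\zeta_{s}U_{i}^{\circ}.
$$
For $j=1,2$, the derivatives of $\zeta_{s}$ of order $j$ are $O(s^{-1}(1+|x|)^{-j})$. The difference $U_{i}^{\circ}-U_{i}$ grows at most quadratically, and its gradient at most linearly. Hence $\nabla^{2}U_{i}^{s}=(1-\zeta_{s})\nabla^{2}U_{i}+\zeta_{s}\nabla^{2}U_{i}^{\circ}+O(1/s)$ uniformly, and $(\nabla U_{i}^{s})_{i}\in\mathcal{U}$ for large $s$. Finally, $U_{i}^{s}$ equals $U_{i}^{\circ}$ outside a compact set, and equals $U_{i}$ on a ball whose radius tends to infinity with $s$.
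\end{proof}

\begin{claim}\label{open}
For fixed $\eta$, $K$ and $\ell$, the set $\mathcal{O}_{\ell}$ of those $\mathbf{F}\in\mathcal{U}$ that satisfy \eqref{cluster} is open.
\end{claim}
\begin{proof}
Let $\mathbf{F}^{j}\to\mathbf{F}$. By Lemma \ref{geometric}, the corresponding invariant laws have bounded second moments, so they are tight. The update maps \eqref{state}, \eqref{table} converge locally uniformly, so every weak limit point is invariant for $\mathbf{F}$. By uniqueness the invariant laws converge weakly, and so do the stationary laws of $(X_{0},\ldots,X_{\ell})$. By the portmanteau theorem, $q_{\ell}$ is lower semicontinuous in $\mathbf{F}$, and the other probability in \eqref{cluster} is upper semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\eta_{0}$ and $K=K(\eta)$ from Proposition \ref{heart}. By Claim \ref{open}, $\bigcap_{n}\bigcup_{\ell\geq n}\mathcal{O}_{\ell}$ is a $G_{\delta}$ set. By Proposition \ref{heart} and Claim \ref{dense}, it contains $\mathbf{F}^{\circ}$ and is dense. Lemma \ref{consequences} below gives (a), (b) and (c) for each of its elements.
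\end{proof}

\section{On mixing processes and the central limit theorem}\label{mixing}

For a stationary process $Y$, the strong mixing coefficient $\alpha_{Y}(n)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Y_{j},j\leq 0)$ and $B\in\sigma(Y_{j},j\geq n)$. If $Y$ is a Markov chain, then $\alpha_{Y}(n)$ is at most the stationary mean of the total variation distance to equilibrium after $n$ steps. Also, $\rho_{Y}(n)$ is then the norm of the $n$-step operator on centred $L^{2}$ functions, so it is submultiplicative. See \cite{bradley05,jones}.

We use the following results of \cite{dmr} and \cite{ibragimov}, as stated in Theorems 6 and 7 of \cite{jones}.

\begin{proposition}\label{clt}
Let $Y$ be a centred, real, stationary sequence with $E[Y_{0}^{2}]<\infty$. Suppose either that $\alpha_{Y}(n)$ decays exponentially and $E[Y_{0}^{2}\log^{+}|Y_{0}|]<\infty$, or that $\sum_{n}\rho_{Y}(n)<\infty$. Then $\sigma^{2}=\sum_{j\in\mathbb{Z}}E[Y_{0}Y_{j}]$ converges absolutely. If $\sigma^{2}>0$, then $n^{-1/2}\sum_{j=1}^{n}Y_{j}$ converges in law to $N(0,\sigma^{2})$.
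\end{proposition}

If $\sigma^{2}=0$, the normalized sums tend to $0$ in $L^{2}$, so the conclusion remains true.

\begin{remark}\label{initial}{\rm
Suppose that a Markov chain converges in total variation to its invariant law. It can then be coupled to agree with the stationary chain from a fixed time on, with probability as close to $1$ as we wish. So limit laws of sums, under a normalization that tends to infinity, are the same as in the stationary case.}
\end{remark}

\begin{proof}[Proof of Proposition \ref{positive}]
(i) Lemma \ref{geometric} gives geometric ergodicity and the exponential decay of $\alpha_{Z}(n)$. The CLT follows from Proposition \ref{clt} and Remark \ref{initial}. For $0\leq f\leq 1$, \eqref{tv} also gives
\begin{equation}\label{cov}
\big|\mathrm{cov}(f(Z_{0}),f(Z_{j}))\big|\leq\min\big\{E[f(Z_{0})],\,Ce^{-c|j|}\big\}.
\end{equation}
Summing over $j$ yields the bound on $\sigma^{2}(1_{A})$.

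(ii) The maps $x\mapsto x-\eta F_{i}(x)$ are contractions with constant $\gamma_{0}:=(1-2m\eta+M^{2}\eta^{2})^{1/2}<1$. So there is a unique invariant law $\tilde{\mu}$. Under it, $|x|$ is stochastically dominated by $\sum_{j\geq 0}\gamma_{0}^{j}(\eta\hat{M}+\sqrt{2\eta}|\xi_{j}|)$, which is sub-Gaussian.

Let $\tilde{P}$ be the kernel of \eqref{sgld}. Condition on $S_{0},\ldots,S_{n-1}$ and $\xi_{1},\ldots,\xi_{n-1}$. The $n$th iterates from $x$ and $x'$ are then Gaussian with covariance $2\eta I$, and their means are at distance at most $\gamma_{0}^{n}|x-x'|$. By joint convexity of the $\chi^{2}$ divergence,
$$
\chi^{2}\big(\tilde{P}^{n}(x,\cdot)\,\|\,\tilde{\mu}\big)\leq\int\Big[\exp\Big(\frac{\gamma_{0}^{2n}|x-x'|^{2}}{2\eta}\Big)-1\Big]\tilde{\mu}(dx').
$$
The right-hand side tends to $0$ for every $x$, and its $\tilde{\mu}$-integral is $O(\gamma_{0}^{2n})$ for large $n$. For centred $f$, the Cauchy--Schwarz inequality bounds $|\tilde{P}^{n}f(x)|^{2}$ by $\int f^{2}\,d\tilde{\mu}$ times this divergence. Hence $\rho_{\tilde{X}}(n)=O(\gamma_{0}^{n})$, and Proposition \ref{clt} and Remark \ref{initial} apply.
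\end{proof}

The last lemma builds a functional from rare, long excursions on widely separated scales. This idea comes from the counterexamples of \cite{bradley83,haggstrom}.

\begin{lemma}\label{consequences}
Let $\mathbf{F}\in\mathcal{U}$ and $0<\eta\leq m/(16M^{2})$. If \eqref{cluster} holds for some $K$ and infinitely many $\ell$, then (a), (b) and (c) of Theorem \ref{main} hold.
\end{lemma}
\begin{proof}
Throughout, $\ell\to\infty$ along the integers that satisfy \eqref{cluster}. By Chebyshev's inequality, $e^{-K\ell}<q_{\ell}\leq Ce^{-2\ell}$.

(a) Let $f$ be the indicator of $\{|x(2)|>2e^{\ell}\}$. By the Cauchy--Schwarz inequality and \eqref{cluster},
\begin{equation}\label{secondmoment}
E[\Sigma_{\ell}(f)^{2}]\geq\frac{(E[\Sigma_{\ell}(f)])^{2}}{P(\Sigma_{\ell}(f)>0)}\geq\frac{\ell^{2}q_{\ell}}{K}.
\end{equation}
On the other hand, $E[\Sigma_{\ell}(f)^{2}]\leq\ell^{2}q_{\ell}^{2}+2\ell q_{\ell}\sum_{j=0}^{\ell-1}\rho_{X}(j)$. As $\rho_{X}$ is nonincreasing, it follows that $\rho_{X}(n)\geq 1/(2K)$ for all $n$. Then $\rho_{Z}(n)^{j}\geq\rho_{Z}(nj)\geq 1/(2K)$ for all $j$, so $\rho_{Z}(n)=1$.

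(b) By \eqref{secondmoment}, $\sum_{|j|<\ell}E[f(X_{0})f(X_{j})]\geq\ell q_{\ell}/K$. By \eqref{cov} and $q_{\ell}>e^{-K\ell}$, there is $J=O(\ell)$, $J\geq\ell$, such that the covariances with $|j|>J$ have absolute sum at most $q_{\ell}$. Therefore, for large $\ell$,
$$
\sigma^{2}(f)\geq\frac{\ell q_{\ell}}{K}-(2J+1)q_{\ell}^{2}-q_{\ell}\geq\frac{\ell q_{\ell}}{2K}\geq\frac{q_{\ell}\log(1/q_{\ell})}{2K^{2}}.
$$

(c) Put
$$
f_{\ell}(x):=\vartheta(e^{-\ell}x(2)),\qquad n_{\ell}:=\ell\Big\lfloor\frac{1}{2Kq_{\ell}}\Big\rfloor,\qquad\Theta_{\ell}:=\frac{\Sigma_{n_{\ell}}(f_{\ell})}{\ell}.
$$
By \eqref{cluster} we have $q_{\ell}\leq E[f_{\ell}(X_{0})]\leq Kq_{\ell}$, so $1/(2K)-q_{\ell}\leq E[\Theta_{\ell}]\leq 1/2$. A union bound over blocks of length $\ell$ gives $P(\Theta_{\ell}=0)\geq 1/2$. By \eqref{cov}, $\mathrm{var}(\Theta_{\ell})=O(n_{\ell}q_{\ell}/\ell)=O(1)$.

Pass to a subsequence along which $\Theta_{\ell}$ converges in law to some $\Theta$. Then $P(\Theta=0)\geq 1/2$, and $E[\Theta]\geq 1/(2K)$ by uniform integrability. So $\Theta$ is nonconstant and has an atom.

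Define
$$
\beta_{\ell}:=\Big(\frac{\ell}{\psi(2e^{K\ell})}\Big)^{1/2},\qquad t_{\ell}:=\Big(\frac{\beta_{\ell}}{\ell q_{\ell}}\Big)^{1/2}.
$$
Both tend to infinity, and
\begin{equation}\label{sizes}
t_{\ell}\leq e^{K\ell/2},\qquad q_{\ell}t_{\ell}^{2}\psi(2t_{\ell})\leq 1/\beta_{\ell},\qquad(\ell t_{\ell})^{2}\geq 2K\beta_{\ell}n_{\ell}.
\end{equation}
We choose $\ell_{1}<\ell_{2}<\ldots$ from our subsequence inductively. From now on the subscript $j$ stands for $\ell_{j}$, and $\phi_{j}:=\sum_{i\leq j}t_{i}f_{i}$. For $j\geq 2$ take $\ell_{j}$ so large that
$$
t_{j}\geq 2t_{j-1},\qquad\beta_{j}\geq 2^{j},\qquad n_{j-1}q_{j}\leq 1/j,\qquad\mathrm{var}\big(\Sigma_{n_{j}}(\phi_{j-1})\big)\leq(\ell_{j}t_{j})^{2}/j.
$$
The last requirement can be met by \eqref{sizes}, because $\phi_{j-1}$ is bounded and so $\mathrm{var}(\Sigma_{n}(\phi_{j-1}))=O(n)$ by \eqref{cov}.

Let $\phi:=\sum_{j}t_{j}f_{j}$. The sum is locally finite, so $\phi$ is smooth, and it is a nondecreasing function of $|x(2)|$. It vanishes for $|x(2)|<e^{\ell_{1}}$. On the set $\{e^{\ell_{j}}\leq|x(2)|<e^{\ell_{j+1}}\}$, whose probability is at most $Kq_{j}$, we have $\phi\leq 2t_{j}\leq 2|x(2)|^{K/2}$. So $\phi$ has polynomial growth and, by \eqref{sizes},
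$$
\int\phi^{2}\psi(\phi)\,d\upsilon_{*}\leq 4K\sum_{j}1/\beta_{j}<\infty.
$$

Outside an event of probability at most $Kn_{j}q_{j+1}\to 0$, we have $\Sigma_{n_{j}}(\phi)=\Sigma_{n_{j}}(\phi_{j-1})+\ell_{j}t_{j}\Theta_{j}$. Hence
\begin{equation}\label{limit}
\frac{\Sigma_{n_{j}}(\phi)-n_{j}\int\phi_{j-1}\,d\upsilon_{*}}{\ell_{j}t_{j}}\to\Theta\quad\mbox{in law}.
\end{equation}
By Remark \ref{initial}, this holds for every initial law.

Since $\ell_{j}t_{j}/\sqrt{n_{j}}\to\infty$, tightness of $(\Sigma_{n}(\phi)-a_{n})/\sqrt{n}$ would force $\Theta$ to be constant. If $(\Sigma_{n}(\phi)-a_{n})/b_{n}$ converged to $N(0,1)$, then \eqref{limit} and the convergence of types theorem would make $\Theta$ a nondegenerate Gaussian. As $\Theta$ is nonconstant and has an atom, neither is possible.
\end{proof}

\end{document}
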